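# Group kernels beyond generalized compound symmetry: a classification of constant-block covariance patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels for a categorical input are often specified by requiring some blocks of a covariance matrix to be constant. For one partition of the levels, and under a condition on the diagonal blocks, Roustant et al. obtained a hierarchical Gaussian model and a small positivity test. We remove that condition and allow any collection of constant off-diagonal blocks, nested or overlapping. We prove that the valid matrices are a linear image of freely chosen covariance matrices if and only if the blocks satisfy a combinatorial condition involving at most six levels at a time. For every such pattern we give a canonical Gaussian model, a positivity test with matrices of optimal size, and a closed-form one-to-one parameterization of the positive definite correlation matrices by an open cube.

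## 1 Introduction

A Gaussian process (GP) metamodel of a simulator with a categorical input needs a covariance matrix indexed by the levels of that input. In the nuclear application of Roustant et al. (2020) there are 94 levels, too many for an unstructured matrix. Their *group kernels* split the levels into groups and make the covariance between two groups constant. Such kernels perform well in the benchmark of Carpintero Perez et al. (2025).

The difficulty is to know which structured matrices are valid, that is, positive semidefinite. When levels are exchangeable within groups, this was settled by Huang and Yang (2010) and Cadima et al. (2010). A canonical form and unconstrained parameterizations are now available for that case (Archakov and Hansen, 2020; Tong and Hansen, 2023; Hansen and Tong, 2026). The theorem of Roustant et al. covers the wider class of generalized compound symmetry (GCS) matrices. It still concerns a single partition, and it requires constant row sums in each diagonal block. Its parameterization does not handle a prescribed diagonal.

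We determine how far that theorem extends. We consider arbitrary constant off-diagonal blocks, with no condition on the other entries. Theorem 1 characterizes the patterns for which a model with free covariance matrices generates exactly the valid matrices. For all these patterns, Theorem 2 gives a test and a unique decomposition, and Theorem 3 gives a parameterization with prescribed variances. They include all partitions, all nested families of groups, and structures that no tree describes.

Theorem 1 plays for constant blocks the role that the chordal decomposition theorem of Agler et al. (1988) plays for zero entries. The elimination behind Theorem 2 is related to the independent contrasts of Felsenstein (1985).

Section 2 fixes the notations. Section 3 states the results and compares them with earlier work. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

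## 2 Background and notations

The set of levels is $\mathcal U=\{1,\dots,L\}$, with $L\ge2$. We write $\mathbf 1$ and $J$ for vectors and matrices of ones, $e_u$ for the coordinate vectors, and $M^+$ for the Moore–Penrose inverse. An unordered pair of distinct levels is written $uv$, and $\delta_{uv}=e_u-e_v$.

### 2.1 Group kernels

Let $\mathcal U$ be partitioned into $G\ge2$ groups $\mathcal G_g$ of sizes $n_g$. Let $T$ be symmetric, with diagonal blocks $W_g$ and off-diagonal blocks $c_{gh}J$. Denote by $\overline{W_g}$ the mean entry of $W_g$, and by $\widetilde T$ the $G\times G$ matrix of block means. The matrix $T$ is GCS if $W_g-\overline{W_g}J\succeq0$ for every $g$.

Roustant et al. (Theorems 1 and 2 of the arXiv version) prove that a GCS matrix is valid if and only if $\widetilde T\succeq0$. It is then the covariance matrix of a group effect plus level effects that sum to zero in each group. This expresses $T$ linearly in terms of smaller, freely chosen covariance matrices.

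The GCS condition forces $(W_g-\overline{W_g}J)\mathbf 1=0$. It therefore adds $L-G$ linear equations to the constancy of the off-diagonal blocks.

### 2.2 Patterns of constant blocks

A *pattern* is any collection of blocks $A\times B$, where $A$ and $B$ are disjoint subsets of $\mathcal U$. Different blocks may overlap. Let $\mathcal L$ be the space of symmetric matrices that are constant on each block, and $\mathcal L_+$ the cone of its valid elements.

Two pairs are *tied*, written $uv\sim u'v'$, if $T_{uv}=T_{u'v'}$ for all $T\in\mathcal L$. This is the equivalence relation generated by membership of a common block, so each tie class is the edge set of a connected graph. A matrix of $\mathcal L$ has a free diagonal and one free value per class.

For distinct $r,u,v$, we write $r\mid uv$ when $ru\sim rv$. A block is constant when its rows and columns are. Hence, for symmetric $T$,
$$T\in\mathcal L\iff T_{ru}=T_{rv}\ \text{ whenever } r\mid uv. \tag{1}$$

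The *scope* of the pair $uv$ is
$$D(uv)=\mathcal U\setminus\{r: r\mid uv\}.$$
It contains $u$ and $v$. If $\operatorname{cov}(y)\in\mathcal L$, the contrast $y_u-y_v$ can be correlated with $y_r$ only when $r\in D(uv)$. Transitivity of ties gives, for distinct $u,v,w$,
$$D(vw)\subseteq D(uv)\cup D(uw). \tag{2}$$

## 3 Hierarchical block covariance matrices

Two pairs *interact* if each meets the scope of the other. In particular, pairs that share a level interact.

**Definition.** A pattern is *hierarchical* if, whenever two pairs interact, the scope of one contains the scope of the other.

A failure is visible on at most six levels: the two pairs, and one level from each difference of their scopes. The scopes of pairs that do not interact may cross.

### 3.1 A hierarchical Gaussian model for constant blocks

Given $D\subseteq\mathcal U$, draw an edge between two levels $u,v$ whenever $D\not\subseteq D(uv)$, that is, whenever $r\mid uv$ for some $r\in D$. The *cells* of $D$ are the connected components of this graph that are contained in $D$. Let $X_D$ be the matrix whose columns are their indicator vectors. Then
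$$X_DBX_D^\top\in\mathcal L\quad\text{for every symmetric }B. \tag{3}$$
Indeed, if $r\mid uv$, either $r\notin D$ and row $r$ of $X_D$ vanishes, or $r\in D$ and rows $u$ and $v$ agree.

List the distinct scopes other than $\mathcal U$ as $D_1,\dots,D_{m-1}$, by nondecreasing size, and put $D_m=\mathcal U$. Write $X_j=X_{D_j}$, and let $k_j$ be the number of cells of $D_j$. Consider the model
$$\eta=X_1\mu_1+\dots+X_m\mu_m, \tag{4}$$
where the $\mu_j\in\mathbb R^{k_j}$ are independent centered Gaussian vectors with arbitrary covariance matrices.

**Theorem 1.** *For any pattern, the following are equivalent.*

- *(a) The pattern is hierarchical.*
- *(b) The covariance matrices of model (4) are exactly the matrices of $\mathcal L_+$.*
- *(c) Every matrix of $\mathcal L_+$ is a sum of rank-one matrices of $\mathcal L_+$.*
- *(d) $\mathcal L_+$ is the image under a linear map of a finite product of positive semidefinite cones.*

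Thus, when (a) fails, no other linear parameterization can replace (4), even with larger matrices or with parameters shared between effects.

The model also describes the kernels with an additional continuous input, without assuming a product, sum or ANOVA form.

**Proposition 1.** *Let the pattern be hierarchical, let $\Delta$ be any set, and let $Z$ be a centered GP on $\Delta\times\mathcal U$ with kernel $k$. Then*
$$k((t,r),(t',u))=k((t,r),(t',v))\quad\text{for all } t,t'\in\Delta \text{ and all } r\mid uv \tag{5}$$
*if and only if there are independent centered vector-valued GPs $\mu_j$ on $\Delta$ such that, for each $t$, $Z(t,\cdot)=\sum_jX_j\mu_j(t)$ almost surely.*

### 3.2 Positive definiteness from small matrices

For $j<m$, let $E_j$ be the span of the $\delta_{uv}$ with $D(uv)=D_j$, and put $E_m=\mathbb R^L$. Let the columns of $A_j$ form a basis of $X_j^\top E_j$, with $A_m=I$. Choose one level $u$ in each cell of $D_j$, and let $R_j$ have the corresponding columns $e_u$, so that $R_j^\top X_j=I$. For a symmetric matrix $M$, write
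$$M[A]=MA(A^\top MA)^+A^\top M .$$
Given $T\in\mathcal L$, set $S_1=T$ and, for $j=1,\dots,m$,
$$M_j=R_j^\top S_jR_j,\qquad B_j=M_j[A_j],\qquad S_{j+1}=S_j-X_jB_jX_j^\top . \tag{6}$$
The matrices $M_j$ and $B_j$ have size $k_j$.

**Theorem 2.** *Let the pattern be hierarchical and $T\in\mathcal L$. Then $m\le L$, and:*

- *(i) $T$ is positive semidefinite if and only if all the $M_j$ are.*
- *(ii) $T$ is positive definite if and only if all the $M_j$ are.*
- *(iii) The map $T\mapsto(B_1,\dots,B_m)$ is a bijection from $\mathcal L_+$ onto the tuples satisfying $B_j\succeq0$ and $\operatorname{rank}B_j=\operatorname{rank}(A_j^\top B_jA_j)$ for all $j$. On $\mathcal L_+$,*
$$T=\sum_jX_jB_jX_j^\top,\qquad \operatorname{rank}T=\sum_j\operatorname{rank}B_j .$$

The rank condition says that $\mu_j$ is a linear function of $A_j^\top\mu_j$. It replaces the sum-to-zero constraint of the GCS model, as the case of one partition shows.

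**Corollary 1.** *Let $T$ be as in Section 2.1, without the GCS assumption. For $W_g\succeq0$, put*
$$s_g=\min\{p^\top W_gp:\mathbf 1^\top p=1\},$$
*and let $\widehat T$ have diagonal entries $s_g$ and off-diagonal entries $c_{gh}$. Then $T$ is positive semidefinite (resp. definite) if and only if all the $W_g$ and $\widehat T$ are.*

*If $T$ is valid, it is the covariance matrix of a sum of independent group and level effects, with covariance matrices $\widehat T$ and $W_g-s_gJ$. It is GCS if and only if $\widehat T=\widetilde T$.*

For $W_g\succ0$, one has $s_g=1/(\mathbf 1^\top W_g^{-1}\mathbf 1)$. The level effects have zero weighted mean, the weights being a minimizer $p$. GCS is the case where equal weights are optimal.

The size of the test cannot be reduced. Its nonlinear dependence on $T$, which block averaging avoids in the GCS case, is also necessary.

**Proposition 2.** *Let the pattern be hierarchical.*

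- *(i) If $\mathcal L_+$ is a linear image of a set defined by finitely many linear matrix inequalities, one of them has size at least $\max_jk_j$.*
- *(ii) If $\mathcal L_+=\{T\in\mathcal L:\Lambda_i(T)\succeq0\text{ for all }i\}$ for finitely many linear maps $\Lambda_i$ with symmetric values, some $\Lambda_i(T)$ has size at least $L$.*

### 3.3 Parameterization with prescribed variances

Let the pattern be hierarchical. Scan all pairs in the order $D_1,\dots,D_m$ of their scopes, and keep a pair unless it closes a cycle, as in Kruskal's algorithm. This gives a spanning tree $u_1v_1,\dots,u_{L-1}v_{L-1}$. If $D(u_kv_k)=D_j$, the *parts* at step $k$ are the cells of $D_j$, merged along the previously kept pairs of scope $D_j$. We show in the Appendix that $u_k$ and $v_k$ lie in two different parts.

Initialize $\rho\in(0,\infty)^L$ at the desired variances. For $k=1,\dots,L-1$, write $uv=u_kv_k$ and build a vector $x_k$ as follows.

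1. Choose $\theta\in(-1,1)$, and put $c=\theta\sqrt{\rho_u\rho_v}$ and $\sigma=\sqrt{\rho_u+\rho_v-2c}$. Set $x_k=(\rho_u-c)/\sigma$ on the part of $u$, and $x_k=(c-\rho_v)/\sigma$ on the part of $v$.
2. For each other part $C$, choose $\theta_C\in(-1,1)$ and set $x_k=\theta_C\min_{w\in C}\sqrt{\rho_w}$ on $C$. Set $x_k=0$ elsewhere.
3. Replace every $\rho_w$ by $\rho_w-x_{k,w}^2$.

At the end $\rho$ is constant, and we set $x_L=\sqrt{\rho_1}\,\mathbf 1$.

**Theorem 3.** *The map from the chosen parameters to $T=\sum_{k=1}^Lx_kx_k^\top$ is a homeomorphism from $(-1,1)^n$ onto the positive definite matrices of $\mathcal L$ with the prescribed diagonal. Here $n$ is the number of tie classes.*

Unit variances give all the positive definite correlation matrices of the pattern, each exactly once and with a square root supplied.

### 3.4 Related works

For prescribed zeros, the analogue of (c) holds exactly for chordal graphs (Agler et al., 1988). Drton and Yu (2010) interpret this in terms of latent variables. Chordality also characterizes singularity degree at most one (Tanigawa, 2016) and spectrahedral graph elliptopes (Laurent et al., 2026). Lemma 3 below adapts the degeneracy of a chordless four-cycle, known from that setting, to contrasts.

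Cones with property (c) were studied by Hildebrand (2014). Blekherman et al. (2017) classified them by the regularity of an associated variety. Theorem 1 identifies the constant-block patterns that give such cones, through a local criterion, and its proof does not use that classification.

In Corollary 1, $s_gJ$ is a shorted operator in the sense of Anderson (1971). The positivity criterion of that corollary can also be deduced from the chordal theorem by a change of basis. This route already fails for the nested groups $\{1,2\},\{3,4\},\{1,2,3,4\}$ among five levels. By (b), the vectors $x$ with $xx^\top\in\mathcal L$ then fill four planes, one of which meets the others in three distinct lines. No basis makes all four of them coordinate planes.

For groups forming a binary tree, (6) is the elimination of Felsenstein (1985), applied without requiring positive branch lengths. Sturmfels et al. (2019) characterize the subcone with nonnegative branch lengths and note that it is strictly smaller than $\mathcal L_+$. Finally, Theorem 3 uses up the variances one column at a time, an idea borrowed from the spherical parameterization (Pinheiro and Bates, 1996).

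### 3.5 Guideline for practical usage

1. Compute the tie classes and the scopes, and check that interacting pairs have nested scopes.
2. To fit a kernel, optimize over the covariance matrices in (4), or over the cube of Theorem 3 if the variances are fixed.
3. To check a proposed matrix, run (6).

The test remains correct for matrices that satisfy further constraints, such as exchangeability within groups. For a pattern that is not hierarchical, one may therefore run it on any hierarchical subcollection of the blocks.

## 4 Examples

### Example 1: one partition

Suppose the levels of a group of size $n\ge3$ are ordered, with $W_{uv}=\phi^{|u-v|}$ and $0<\phi<1$. The row sums differ, so the GCS theorem does not apply. Since $W(1,1-\phi,\dots,1-\phi,1)^\top=(1+\phi)\mathbf 1$, Corollary 1 applies with
$$s=\frac{1+\phi}{n(1-\phi)+2\phi}.$$

Outside the GCS class, averaging can be far from correct. Take two groups of size $n\ge3$, with $W_1=W_2=zz^\top$ and $z=(1,\dots,1,-1)^\top$. Then $\widetilde T\succeq0$ whenever $|c_{12}|\le(1-2/n)^2$. But $s_1=s_2=0$, so only $c_{12}=0$ is valid.

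### Example 2: an arbitrary family of groups

For each group $A$ of a family, impose the blocks $A\times\{w\}$ with $w\notin A$. Count $\mathcal U$ and the single levels as groups.

Suppose any two groups are nested or disjoint. The tie class of $uw$ is then $A\times B$, where $A$ is the largest group containing $u$ but not $w$, and $B$ is defined symmetrically. So $D(uv)$ is the smallest group containing $u$ and $v$. Interacting pairs have intersecting scopes, hence nested ones, and the pattern is hierarchical. The cells of a group are its maximal proper subgroups. The test therefore uses matrices whose sizes are the branching numbers, whatever the depth.

If two groups $A,A'$ cross, take $u\in A\setminus A'$, $v\in A\cap A'$ and $w\in A'\setminus A$. Then $w\mid uv$ and $u\mid vw$, so $D(uv)$ and $D(vw)$ are not nested. By Theorem 1, no linear parameterization exists.

### Example 3: partly constant blocks

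Take a partition into groups of size at least 2, and a directed graph on the groups. For $g\ne h$, allow the covariance between $u\in\mathcal G_g$ and $w\in\mathcal G_h$ to depend on $u$ only if $g\to h$.

A pair inside $\mathcal G_g$ has scope $\mathcal G_g\cup\bigcup_{g\to h}\mathcal G_h$. All other pairs have scope $\mathcal U$. Thus the pattern is hierarchical exactly when the scopes of $g$ and $h$ are nested whenever both $g\to h$ and $h\to g$.

The cycle $1\to2\to3\to1$ is hierarchical although its three proper scopes cross. Its test matrices have sizes $n_1+1$, $n_2+1$, $n_3+1$ and $3$.

For ordered groups, one may wish to leave the blocks between consecutive groups free and make the others constant. This pattern is hierarchical for $G\le3$, and has no linear parameterization for $G\ge4$.

## 5 Conclusion

A Gaussian model and a small positivity test for group kernels require neither the GCS assumption nor a single partition. The model exists exactly when interacting pairs have nested scopes, and the correlation matrices can then be parameterized in closed form.

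The classification leaves the variances free. It does not cover prescribed zeros or ties between variances, and it does not exclude nonlinear parameterizations of the remaining patterns. The predictive performance of the new kernels has not been studied here.

## Appendix

Let $V_j$ be the range of $X_j$. It consists of the vectors supported on $D_j$ that satisfy $x_u=x_v$ whenever $D_j\not\subseteq D(uv)$. Put $F_0=\{0\}$ and $F_j=E_1+\dots+E_j$. Since $D_j\not\subseteq D_i$ for $i<j$,
$$X_j^\top F_{j-1}=0. \tag{7}$$

**Lemma 1.** *Let the pattern be hierarchical.*

- *(i) If $D(uv)=D_j$, then $u$ and $v$ lie in two different cells of $D_j$, and $e_u-e_w\in F_{j-1}$ for every $w$ in the cell of $u$.*
- *(ii) For $f\in E_j$, we have $f-R_jX_j^\top f\in F_{j-1}$.*
- *(iii) Suppose $S$ and $S^\top$ both satisfy the equalities in (1) and both vanish on $F_{j-1}$. Then $SE_j\subseteq V_j$.*

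*Proof.* (i) Let $w$ be adjacent to $u$ in the graph of $D_j$, so that $D_j\not\subseteq D(uw)$. Then $w\ne v$. As $uw$ and $uv$ interact, $D(uw)\subsetneq D_j$. Hence $w\in D_j$ and $\delta_{uw}\in F_{j-1}$.

By (2), $D(wv)\subseteq D_j\subseteq D(uw)\cup D(wv)$. The two sets in this union are nested, so $D(wv)=D_j$. We can thus repeat the argument with $w$ in place of $u$, along any path. The same holds for $v$.

(ii) For $j<m$, apply (i) to both ends of each generator $\delta_{uv}$ of $E_j$. For $j=m$, every edge $uw$ of the graph of $\mathcal U$ has $\delta_{uw}\in F_{m-1}$, so the claim holds for each $f=e_u$.

(iii) For $j=m$, use $V_m=F_{m-1}^\perp$. For $j<m$, let $D(ab)=D_j$ and $x=S\delta_{ab}$. This vector is supported on $D_j$. Take $uv$ with $D_j\not\subseteq D(uv)$. We need $\delta_{uv}^\top S\delta_{ab}=0$.

If $uv$ and $ab$ interact, then $D(uv)\subsetneq D_j$, so $S^\top\delta_{uv}=0$. Otherwise, either $uv$ misses the support of $S\delta_{ab}$, or $ab$ misses the support of $S^\top\delta_{uv}$. ∎

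The next two lemmas serve the implication (d) ⇒ (a).

**Lemma 2.** *If (d) holds, then $\{PTP^\top:T\in\mathcal L_+\}$ is closed for every matrix $P$ with $L$ columns.*

*Proof.* A product of positive semidefinite cones is a linear image of a single one. So the set equals $\{\Psi(Y):Y\succeq0\}$ for a linear map $\Psi$. Write $\Psi(Y)_{ik}=\operatorname{tr}(Q_{ik}Y)$ with $Q_{ik}$ symmetric, and put $Q=\sum_iQ_{ii}$.

Since $\Psi(Y)\succeq0$ for $Y\succeq0$, we have $-Q\preceq Q_{ik}\preceq Q$. Thus $Q\succeq0$ and each $Q_{ik}$ vanishes on $\ker Q$. We may therefore restrict to matrices $Y$ whose range lies in that of $Q$. For these, a bound on $\operatorname{tr}\Psi(Y)=\operatorname{tr}(QY)$ bounds $Y$. Compactness gives the result. ∎

Suppose $q\mid ab$ and $p\mid cd$, and let $\Omega=\{a,b,c,d,p,q\}$, with repetitions allowed. A *witness* for these two relations consists of $x,z\in\mathbb R^\Omega$ such that
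$$x_a\ne x_b,\qquad x_c\ne x_d,\qquad x_p\ne x_q,$$
and such that $h_{uw}=x_ux_w+z_u+z_w$ takes equal values on tied pairs within $\Omega$.

**Lemma 3.** *If a witness exists, (d) fails.*

*Proof.* For $\varepsilon>0$, the matrix $xx^\top+z\mathbf 1^\top+\mathbf 1z^\top+\varepsilon I$ is positive definite on $\mathbf 1^\perp$. It becomes positive definite after adding a large multiple of $J$, and it respects the ties within $\Omega$. Extend it to a matrix $T_\varepsilon\in\mathcal L$, taking the diagonal entries outside $\Omega$ large enough that $T_\varepsilon\succ0$.

Let $P$ have rows $\delta_{ab}^\top,\delta_{cd}^\top,\delta_{pq}^\top$, and put $\xi=(x_a-x_b,\,x_c-x_d,\,x_p-x_q)^\top$. Then $PT_\varepsilon P^\top\to\xi\xi^\top$ as $\varepsilon\to0$.

If (d) held, Lemma 2 would give a centered vector $y$ with $\operatorname{cov}(y)\in\mathcal L$ and $Py=\xi\zeta$, where $\operatorname{var}\zeta=1$. From $q\mid ab$ and $\xi_1\ne0$ we get $\operatorname{cov}(\zeta,y_q)=0$. Likewise $\operatorname{cov}(\zeta,y_p)=0$. Hence $\xi_3=\operatorname{cov}(\zeta,y_p-y_q)=0$, a contradiction. ∎

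### Proof of Theorem 1

(a) ⇒ (b) follows from (3) and Theorem 2(iii), whose proof does not use Theorem 1. For (b) ⇒ (c), split each $\operatorname{cov}(\mu_j)$ into rank-one terms and use (3).

For (c) ⇒ (d), let $xx^\top\in\mathcal L$ and let $D$ be the support of $x$. By (1), $x_u=x_v$ whenever $r\mid uv$ for some $r\in D$. So $x$ lies in the range of $X_D$. Together with (3), this gives $\mathcal L_+=\{\sum_{D\subseteq\mathcal U}X_DY_DX_D^\top:Y_D\succeq0\}$.

Now assume (d), so that no witness exists. Write $N(uv)=\{r:r\mid uv\}$. We must show that these sets are nested for interacting pairs. By (2),
$$N(uv)\cap N(uw)\subseteq N(vw). \tag{8}$$

*Step 1: the three sides of a triangle are never all tied.* If $12\sim13\sim23$, then $x=(0,1,-1)$ and $z=(-1,0,0)$ give $h_{12}=h_{13}=h_{23}=-1$. This is a witness for $3\mid12$ and $2\mid13$.

*Step 2: if $12\sim23\sim34$ on four distinct levels, then $14\sim12$.* Otherwise, using Step 1, none of $13,14,24$ is tied to $12$. Take $x=(4,2,-2,1)$ and $z=(0,2,12,0)$. Then
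$$h_{12}=h_{23}=h_{34}=10,\qquad h_{13}=h_{14}=h_{24}=4.$$
This is a witness for $2\mid13$ and $3\mid24$.

Steps 1 and 2 give the rule
$$r\mid uv\ \text{ and }\ u\mid rs\quad\Longrightarrow\quad s\mid uv. \tag{9}$$

Step 2 also shows that two disjoint tied pairs are joined by an edge of their class. To see this, take a shortest path $w_0,\dots,w_l$ between them in the class, the first pair being $uw_0$. If $l\ge2$, Step 2 puts $uw_2$ in the class, which shortens the path. Consequently, the condition on $h$ in a witness reduces to $h_{ru}=h_{rw}$ for the relations $r\mid uw$ within $\Omega$.

*Step 3: if $q\mid ab$, then $N(aq)\subseteq N(ab)$.* Suppose $p\in N(aq)\setminus N(ab)$. By Step 1, $p\neq b$. We have $qa\sim qb$ and $pa\sim pq$. Neither $ab$ nor $pb$ is tied to these pairs:

- $ab\sim qa$ contradicts Step 1.
- $ab\sim pa$ means $a\mid pb$. Then (9) gives $b\mid aq$, which contradicts Step 1.
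- $pb\sim pa$ contradicts $p\notin N(ab)$.
- $pb\sim qb$ means $b\mid qp$. Then (9) gives $p\mid ab$, the same contradiction.

Set $x_a=x_p=0$ and $x_b=x_q=1$. Set $z_b=-1$ and $z=0$ elsewhere. Then $h=-1$ on $ab$ and $pb$, and $h=0$ on the other four pairs. This is a witness for $q\mid ab$ and $p\mid aq$.

In the last two steps we write $N'(uv)=N(uv)\cap\Omega$.

*Step 4: $N(ab)$ and $N(ad)$ are nested.* Otherwise take $q\in N(ab)\setminus N(ad)$ and $p\in N(ad)\setminus N(ab)$. Step 3 gives $d\notin N(ab)$ and $b\notin N(ad)$. So $\Omega=\{a,b,d,p,q\}$ has five elements, $N'(ab)=\{q\}$ and $N'(ad)=\{p\}$. We examine the other eight pairs.

- By Step 3, $N'$ is empty for $qa$, $qb$, $pa$ and $pd$.
- By (9), $a,b\notin N(qd)$, and by (8), $p\notin N(qd)$. So $N'(qd)=\emptyset$. Symmetrically, $N'(pb)=\emptyset$.
- By (9), $N'(pq)=\emptyset$.
- By (8), $N'(bd)\subseteq\{a\}$.

The only relations within $\Omega$ are thus $q\mid ab$, $p\mid ad$ and possibly $a\mid bd$. Set $x_a=0$, $x_b=x_q=1$ and $x_d=x_p=-1$. Set $z_b=z_d=-1$ and $z=0$ elsewhere. Then $h_{qa}=h_{qb}=h_{pa}=h_{pd}=0$ and $h_{ab}=h_{ad}=-1$. This is a witness.

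*Step 5: disjoint interacting pairs $ab$ and $cd$.* Suppose $N(ab)$ and $N(cd)$ are not nested. Choose $q\in N(ab)\setminus N(cd)$, in $\{c,d\}$ if possible. Choose $p\in N(cd)\setminus N(ab)$, in $\{a,b\}$ if possible. Since the pairs interact, $N(ab)$ contains at most one of $c,d$. Hence $N'(ab)=\{q\}$, and similarly $N'(cd)=\{p\}$.

The sets $\{a,b,p\}$ and $\{c,d,q\}$ are disjoint. We claim that $N'$ is empty for every pair joining them.

- By Step 4, each of $N'(ac),N'(bc),N'(ad),N'(bd)$ is nested with both $\{q\}$ and $\{p\}$. So it is empty or contains both $p$ and $q$. If $N'(ac)$ contains both, then $q\in N'(bc)$ by (8). Hence $p\in N'(bc)$, and (8) gives $p\in N(ab)$, which is false. The other three pairs are treated alike.
- The pairs $qa,qb,pc,pd$ are covered by Step 3.
- If $pq$ is not already covered, the six levels are distinct, and (9) gives $N'(pq)=\emptyset$.

If $p\in\{a,b\}$, name the levels so that $p=a$. Otherwise $N'(pa)$ and $N'(pb)$ are nested by Step 4, and their intersection lies in $\{q\}$ by (8). In both cases we may assume $N'(pb)\subseteq\{q\}$. Similarly, we may assume $q\ne d$ and $N'(qd)\subseteq\{p\}$.

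Every relation within $\Omega$ now has one of the forms
$$r\mid ap,\qquad r\mid cq,\qquad q\mid ub\ \ (u\in\{a,p\}),\qquad p\mid ud\ \ (u\in\{c,q\}).$$
Set $x=0$ on $\{a,d,p\}$ and $x=1$ on $\{b,c,q\}$. Set $z_b=-1$ and $z=0$ elsewhere. The difference $h_{ru}-h_{rw}=(x_u-x_w)x_r+z_u-z_w$ vanishes for all four forms. This is a witness for $q\mid ab$ and $p\mid cd$.

Steps 4 and 5 prove (a). ∎

### Proof of Proposition 1

The argument for (3) shows that any process $X_j\mu_j(t)$ satisfies (5). This proves the "if" part.

Conversely, put $Z_1(t)=Z(t,\cdot)$. Let $H_j$ be the closed span in $L^2$ of the variables $f^\top Z_j(t)$, for $f\in E_j$ and $t\in\Delta$. Let $\Pi_j$ be the orthogonal projection onto $H_j$, and set $Z_{j+1}=Z_j-\Pi_jZ_j$. We show by induction that $Z_j$ satisfies (5), and that $f^\top Z_j(t)=0$ for $f\in F_{j-1}$.

Under this hypothesis, Lemma 1(iii) applies to $\operatorname{cov}(Z_j(t),Z_j(t'))$. So $w^\top Z_j(t)$ is orthogonal to $H_j$ for every $w\in V_j^\perp$. Hence $\Pi_jZ_j(t)=X_j\mu_j(t)$, where $\mu_j(t)$ has coordinates in $H_j$.

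The kernel of $Z_{j+1}$ is the difference of the kernels of $Z_j$ and $X_j\mu_j$, so it satisfies (5). Moreover $f^\top Z_{j+1}(t)=0$ for $f\in E_j$ by construction, and for $f\in F_{j-1}$ by (7). This completes the induction.

Since $F_m=\mathbb R^L$, we get $Z_{m+1}=0$. The Gaussian spaces $H_j$ are mutually orthogonal, so the $\mu_j$ are independent. ∎

### Proof of Theorem 2

We use the following standard facts. For $M\succeq0$, both $M[A]$ and $M-M[A]$ are positive semidefinite, $M[A]A=MA$, and
$$\operatorname{rank}M[A]=\operatorname{rank}(A^\top MA)=\operatorname{rank}M-\operatorname{rank}(M-M[A]). \tag{10}$$
To check them, write $M=\Gamma\Gamma^\top$ with $\Gamma$ of full column rank. Then $M[A]=\Gamma\Pi\Gamma^\top$, where $\Pi$ is the orthogonal projector onto the range of $\Gamma^\top A$.

By (3), every $S_j$ lies in $\mathcal L$. Suppose $S_jF_{j-1}=0$, and take $f\in E_j$ and $\alpha=X_j^\top f$. By Lemma 1(ii), $S_jf=S_jR_j\alpha$. By Lemma 1(iii), this vector lies in $V_j$, where $X_jR_j^\top$ acts as the identity. Hence
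$$S_jf=S_jR_j\alpha=X_jM_j\alpha. \tag{11}$$
This has two consequences.

- If $M_j\succeq0$, then $B_j\succeq0$ and $B_j\alpha=M_j\alpha$. So $S_{j+1}f=0$, and (7) gives $S_{j+1}F_j=0$.
- If $S_j\succeq0$, then $M_j\succeq0$, and (11) gives $X_jB_jX_j^\top=S_j[R_jA_j]$. So $S_{j+1}\succeq0$ and $\operatorname{rank}S_j=\operatorname{rank}B_j+\operatorname{rank}S_{j+1}$.

(i) If $T\succeq0$, induction shows that all $S_j$ and $M_j$ are positive semidefinite. If all $M_j\succeq0$, induction gives $S_{m+1}=0$, so $T=\sum_jX_jB_jX_j^\top\succeq0$. The two formulas in (iii) follow as well.

(ii) Let $a_j$ be the number of columns of $A_j$. By (7) and Lemma 1(ii), $X_j^\top$ maps $F_j$ onto the range of $A_j$ with kernel $F_{j-1}$. Therefore $\dim F_j=a_1+\dots+a_j$, and $\sum_ja_j=L$. We have $a_m=k_m\ge1$, and $a_j\ge1$ for $j<m$ by Lemma 1(i). Thus $m\le L$.

If all $M_j\succ0$, then $\operatorname{rank}B_j=a_j$, so $T$ is valid and has rank $L$.

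If $T\succ0$, the bounds $\operatorname{rank}B_i\le a_i$ give $\operatorname{rank}S_j\ge L-\dim F_{j-1}$. So $\ker S_j=F_{j-1}$. Then $\beta^\top M_j\beta=0$ implies $R_j\beta\in F_{j-1}$, and $\beta=X_j^\top R_j\beta=0$ by (7).

(iii) The matrices $B_j$ satisfy the rank condition, by (10) and $B_jA_j=M_jA_j$. They determine $T$, so the map is injective.

Now take any tuple $(B_j')$ satisfying the conditions, and put $T=\sum_jX_jB_j'X_j^\top\in\mathcal L_+$. Suppose $B_i=B_i'$ for $i<j$. Then $S_j=\sum_{i\ge j}X_iB_i'X_i^\top$, and (7) gives $S_jf=X_jB_j'X_j^\top f$ for $f\in E_j$. Comparing with (11) yields $M_jA_j=B_j'A_j$. Hence $B_j=B_j'[A_j]$, which equals $B_j'$ by (10) and the rank condition. ∎

### Proof of Corollary 1

Here $r\mid uv$ exactly when $u,v$ lie in one group and $r$ lies outside it. The proper scopes are the groups of size at least 2. They are disjoint, so the pattern is hierarchical. The cells of a group are its levels, and the cells of $\mathcal U$ are the groups.

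At the step of (6) for group $g$, we have $M=W_g$, and the columns of $A$ span $\mathbf 1^\perp$. Suppose $W_g=\operatorname{cov}(y)$. Then $W_g-W_g[A]$ is the covariance matrix of the residuals of $y$ after regression on its contrasts. These residuals all equal the variable of least variance of the form $p^\top y$ with $\mathbf 1^\top p=1$. Thus $W_g[A]=W_g-s_gJ$. It follows that $M_m=B_m=\widehat T$, and Theorem 2 gives the test and the representation.

Finally, $W_g-s_gJ\succeq0$, and $W_g-sJ\succeq0$ implies $s\le s_g$. Equal weights give $s_g\le\overline{W_g}$. So the GCS condition is equivalent to $s_g=\overline{W_g}$ for all $g$. ∎

### Proof of Proposition 2

(i) By (3), the matrices of $\mathcal L_+$ with range in $V_j$ form a linear section isomorphic to the cone of positive semidefinite matrices of size $k_j$. By Averkov (2019, Corollary 6 of the arXiv version), that cone is not a linear image of a set defined by finitely many linear matrix inequalities of size less than $k_j$.

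(ii) The identity is interior to $\mathcal L_+$ in $\mathcal L$, so $\ker\Lambda_i(I)\subseteq\ker\Lambda_i(T)$ for all $T\in\mathcal L$. After removing these kernels, we may assume $\Lambda_i(I)\succ0$.

The matrix $T(d,c)=\operatorname{diag}(d)+cJ$ lies in $\mathcal L$. Its determinant is $P+cQ$, where $P=\prod_ud_u$ and $Q=\sum_u\prod_{w\ne u}d_w$ are coprime polynomials. For positive $d$ and $c=-P/Q$, this matrix is singular, and it is positive semidefinite by the Cauchy–Schwarz inequality. It is thus a boundary point of $\mathcal L_+$, at which $\prod_i\det\Lambda_i$ vanishes.

One of the rational functions $\det\Lambda_i(T(d,-P/Q))$ is therefore identically zero. By Gauss's lemma, the nonzero polynomial $\det\Lambda_i(T(d,c))$ is divisible by $P+cQ$, which has degree $L$. ∎

### Proof of Theorem 3

Let $f_k=\delta_{u_kv_k}$ and $K_k=\operatorname{span}(f_1,\dots,f_k)$. Call *components at step $k$* those of the forest formed by the first $k-1$ kept pairs. For a positive vector $\rho$ that is constant on these components, let $\mathcal S_k(\rho)$ be the set of $S\in\mathcal L_+$ with diagonal $\rho$ and kernel $K_{k-1}$. We want to parameterize $\mathcal S_1(\rho)$, and we know that $\mathcal S_L(\rho)=\{\rho_1J\}$.

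Fix $k<L$, and write $uv=u_kv_k$ and $D(uv)=D_j$. The scanning order gives $F_{j-1}\subseteq K_{k-1}$. By (7) and Lemma 1(i), the indicators of the parts form a basis of $V_j\cap K_{k-1}^\perp$. Apply Lemma 1(i) to $uv$ and to the earlier kept pairs of scope $D_j$. It shows that the part of $u$ lies within the component of $u$, and likewise for $v$. These two parts are therefore distinct, and $\rho$ is constant on each.

Call $x\in V_j\cap K_{k-1}^\perp$ *admissible* if $x_u>x_v$ and the vector $\rho'_w=\rho_w-x_w^2$ is positive, with $\rho'_u=\rho'_v$. Then $\rho'$ is constant on the components at step $k+1$.

For $S\in\mathcal S_k(\rho)$, put
$$x=Sf_k/\sqrt{f_k^\top Sf_k},\qquad S'=S-xx^\top .$$
Lemma 1(iii) gives $x\in V_j\cap K_{k-1}^\perp$. By (3) and (10), $S'$ lies in $\mathcal L_+$ and has kernel $K_k$. This kernel contains $f_k$ and no coordinate vector. Since also $f_k^\top x>0$, the vector $x$ is admissible and $S'\in\mathcal S_{k+1}(\rho')$.

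Conversely, let $x$ be admissible and $S'\in\mathcal S_{k+1}(\rho')$. Then $S=S'+xx^\top$ has kernel $K_k\cap x^\perp=K_{k-1}$, so it lies in $\mathcal S_k(\rho)$. Since $Sf_k=(x_u-x_v)x$, the formulas above return $(x,S')$. The correspondence is thus a bijection.

It remains to describe the admissible vectors. On a part $C$ containing neither $u$ nor $v$, the only condition is $|x_C|<\min_{w\in C}\sqrt{\rho_w}$. This is item 2 of the construction. For the two remaining parts, item 1 gives
$$x_u-x_v=\sigma>0,\qquad \rho'_u=\rho'_v=(\rho_u\rho_v-c^2)/\sigma^2>0,\qquad c=x_ux_v+\rho'_u .$$
Conversely, for admissible $x$, define $c=x_ux_v+\rho'_u$. Then
$$\rho_u+\rho_v-2c=(x_u-x_v)^2,\qquad \rho_u-c=x_u(x_u-x_v),\qquad \rho_u\rho_v-c^2=\rho'_u(x_u-x_v)^2>0 .$$
So $(x_u,x_v)$ arises from exactly one $\theta\in(-1,1)$.

Induction on $k$ gives a bijection from an open cube onto $\mathcal S_1(\rho)$, and the formulas are continuous in both directions. The target is open in an affine space of dimension $n$, so the cube has dimension $n$. ∎
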